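\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ub}{\bar u}
\newcommand{\vb}{\bar v}
\newcommand{\go}{g^\circ}
\newcommand{\ho}{h^\circ}
\newcommand{\St}{\tilde\Sigma}
\newcommand{\bmin}{\beta^0_{\min}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{\bf An exact form of Gordon's min-max comparison, with sign recovery by Lasso-Zero for Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
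Selecting variables by thresholding an overfitted solution requires control of each of its coordinates. The convex Gaussian min-max theorem does not provide such control, since it compares only the optimal values of a random program and of Gordon's auxiliary program. We compare the laws of the solutions. For smooth, strongly convex-concave programs we prove an identity: the saddle point, when both its components are nonzero, is distributed as the auxiliary one under an explicit change of measure. It follows, for continuous convex-concave programs in total dimension $d$, that any event of auxiliary probability $\delta$ has probability $O(\delta\sqrt{d+\log(1/\delta)})$ for the saddle point of least norm, again when its components are nonzero. Basis pursuit shows that the factor $\sqrt d$ is needed. The factor becomes a constant for convex-penalized least squares when the ratio of training to test error stays away from $0$ and $1$. As an application, for Gaussian designs whose precision matrix has bounded absolute row sums, and under sample size conditions, Lasso-Zero with $N$ columns in total and a suitable threshold recovers the signs of coefficients of size $\sqrt{\log N/n}$. This holds in the linear model, and for binary responses with an unknown increasing link and bounded signal variance.
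\end{abstract}

\section{Introduction}

\subsection{Recovery of signs from an overfitted solution}

Let $y=X\beta^0+\epsilon$, where $X\in\R^{n\times p}$, $\beta^0$ is sparse and $\epsilon\sim N_n(0,\sigma^2I)$. The Lasso-Zero estimator of \citet{DS} appends a Gaussian noise dictionary $G\in\R^{n\times q}$ to $X$ and solves the basis pursuit problem
\begin{equation}\label{bp}
\min_{\beta,\gamma}\ \norm{\beta}_1+\norm{\gamma}_1\quad\text{s.t.}\quad y=X\beta+G\gamma .
\end{equation}
It takes the componentwise median of the estimates of $\beta^0$ obtained from $M$ independent dictionaries, and thresholds it. For correlated Gaussian designs with $p/n\to C>1$ and no dictionary, Descloux and Sardy prove sign recovery when the nonzero coefficients are of order $\sigma\sqrt n$. The statistical limit is of order $\sigma\sqrt{\log p/n}$. They also suggest using noise dictionaries in generalized linear models.

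The gap arises because the largest error of a coefficient is bounded by the sum of all errors. An interpolator spreads the noise over about $n$ coefficients, so even a sharp $\ell_2$ bound is far too large. One needs to know how the error is distributed.

The main tool for such questions is the convex Gaussian min-max theorem \citep{Gordon,Stojnic,TOH}. It replaces a Gaussian matrix by two Gaussian vectors, which turns (\ref{bp}) into a denoising problem. However, it is an inequality between optimal values. It excludes a set of solutions only if restricting the program to that set raises the value by more than its random fluctuations. Moving one coefficient by $\sigma\sqrt{\log p/n}$ is too small a change to be seen in this way.

\subsection{Our approach and contribution}

We compute the densities of the two solutions. They differ through a Jacobian. The auxiliary Jacobian is a polynomial in two variables with nonnegative coefficients, and the expected Jacobian of the original program retains only its diagonal coefficients. This gives the following results.

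\begin{enumerate}
\item For smooth, strongly convex-concave programs, the laws of the two saddle points are related by an explicit weight (Theorem~\ref{thm:identity}). Here and in the next item, both components of the saddle point are required to be nonzero.
\item For continuous convex-concave programs, \emph{every} event transfers from the auxiliary program to the saddle point of least norm, at the cost of a factor of order the square root of the dimension (Theorem~\ref{thm:main}). No curvature, separability or asymptotic regime is assumed. The order of the factor is optimal (Proposition~\ref{prop:sharp}).
\item For least squares with a convex penalty and any Gaussian design, the factor is a constant as long as the ratio of training to test error stays away from $0$ and $1$ (Theorem~\ref{thm:ls}).
\item For Gaussian designs whose precision matrix has bounded absolute row sums, Lasso-Zero recovers signs at signal strength $\sigma\sqrt{\log(p+q)/n}$, under the usual sparsity condition and with $p+q\ge2n$ (Theorem~\ref{thm:lin}). A version for binary responses attains the same order without knowing the link, if the signal variance is bounded and $n\gtrsim\log^2(p+q)$ (Theorem~\ref{thm:bin}).
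\end{enumerate}

\subsection{Related work}

That the Lasso behaves like a Gaussian denoiser was proved by \citet{BM} and \citet{MM} for independent designs, and by \citet{CMW} for correlated ones. These results concern regular test functions, empirical distributions, and marginals of debiased coordinates. \citet{BZ} obtain asymptotic normality of debiased linear functionals for convex penalties. Leave-one-out arguments describe individual coordinates under smoothness and curvature assumptions \citep{EK}. We know of no earlier comparison that covers all events and general convex-concave programs.

The risk of basis pursuit with noisy data is studied by \citet{LW}, \citet{WDY} and \citet{KP}, and that of the maximum $\ell_1$-margin classifier by \citet{LS} and \citet{SDY}. For sign recovery, \citet{SZ} follow thresholded basis pursuit with a refitting step, and \citet{TB} characterize when thresholding succeeds for arbitrarily large signals.

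Our proof draws on several known ideas. It is a computation of Kac--Rice type; \citet{AMS} use that method to locate empirical risk minimizers at exponential scale. Obtaining the density of an estimator from its optimality conditions appears in \citet{Zhou} and, with a random linear perturbation, in \citet{TH}. Lemma~\ref{lem:det} is a form of the determinant identity of \citet{GG}. For conic programs, integral geometry gives exact formulas that parallel Gordon's inequality \citep{ALMT,AB}, and these suggested looking for an identity.

\subsection{Organization of the paper}

Section~\ref{sec:setup} introduces the two programs and Section~\ref{sec:theory} compares them. Section~\ref{sec:lass0} treats Lasso-Zero, and Section~\ref{sec:disc} discusses what remains open. The longer proofs are in the appendix.

\vspace{1em}
\textbf{Notation:} $\norm{\cdot}$ is the Euclidean norm and $\norm{x}_\Sigma=\norm{\Sigma^{1/2}x}$. For $u\neq0$ we write $\ub=u/\norm u$ and $P_u=I-\ub\ub^T$. The vectors $\go,\ho$ are always independent and standard Gaussian. The support of $\beta^0$ is $S^0$, its size is $s^0$, and $\bmin=\min_{j\in S^0}\abs{\beta^0_j}$.

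\section{The primary and auxiliary programs}\label{sec:setup}

Let $\mathcal U\subset\R^m$ and $\mathcal V\subset\R^n$ be nonempty closed convex sets. Let $\psi:\mathcal U\times\mathcal V\to\R$ be continuous, convex in $u$ and concave in $v$, and let $Z\in\R^{n\times m}$ have i.i.d.\ $N(0,1)$ entries. The primary and auxiliary objectives are
\begin{align*}
\Phi_Z(u,v)&=v^TZu+\psi(u,v),\\
\Psi_{g,h}(u,v)&=\norm v\,g^Tu+\norm u\,h^Tv+\psi(u,v).
\end{align*}
Both are minimized in $u$ and maximized in $v$. The saddle points of $\Phi_Z$ form a closed convex set. When it is nonempty, $(\hat u,\hat v)$ denotes its element of least norm. Let $\Omega$ be the event that $(\hat u,\hat v)$ exists, $\hat u\ne0$ and $\hat v\ne0$.

\begin{defn}\label{def:pair}
Let $u\ne0$, $v\neq0$ and $\nu\ge0$. Let $a,b\ge0$ be the unique numbers with $a-b=\vb^TZ\ub$ and $ab=\nu$. The \emph{corrected pair} at $(u,v)$ with parameter $\nu$ is
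\begin{equation}\label{pair}
g=Z^T\vb-a\ub,\qquad h=Z\ub+b\vb .
\end{equation}
It satisfies
\begin{equation}\label{ab}
g^T\ub=-b,\qquad h^T\vb=a .
\end{equation}
\end{defn}

The corrections play the role of the Onsager terms of message passing. If $(g,h)$ is a corrected pair at $(\hat u,\hat v)$, then (\ref{pair}), (\ref{ab}) and the Cauchy--Schwarz inequality give
\[
\Psi_{g,h}(u,\hat v)\ge\Phi_Z(u,\hat v),\qquad \Psi_{g,h}(\hat u,v)\le\Phi_Z(\hat u,v)
\]
for all $u,v$, with equality at $(\hat u,\hat v)$. So, for every $\nu$, the point $(\hat u,\hat v)$ is also a saddle point of $\Psi_{g,h}$, with the same value. We will choose $\nu$ at random so that the law of $(g,h)$ can be compared with that of $(\go,\ho)$.

\section{Theoretical results}\label{sec:theory}

\subsection{Comparison for all events}

\begin{theorem}\label{thm:main}
On an enlarged probability space there is a random variable $\nu\geq0$ such that the corrected pair $(g,h)$ at $(\hat u,\hat v)$ satisfies, for every Borel set $E\subset\R^m\times\R^n$,
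\begin{equation}\label{dom}
\p\big(\Omega\cap\{(g,h)\in E\}\big)\le\sqrt{2\pi}\;\E\big[(\norm\go+\norm\ho)\,\one_E(\go,\ho)\big].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:transfer}
Let $E\subset\mathcal U\times\mathcal V$ be a Borel set. If $\Psi_{\go,\ho}$ has a saddle point in $E$ with probability $\delta>0$, then
\[
\p\big(\Omega\cap\{(\hat u,\hat v)\in E\}\big)\le2\sqrt\pi\,\delta\Big(\sqrt{n+m}+\sqrt{2\log(1/\delta)}\Big).
\]
\end{corollary}

\begin{proof}
Apply (\ref{dom}) to the set of $(g,h)$ for which $\Psi_{g,h}$ has a saddle point in $E$. This set is analytic, hence Lebesgue measurable. We have $\norm\go+\norm\ho\le\sqrt2\norm{(\go,\ho)}$. The variable $\norm{(\go,\ho)}$ is $1$-sub-Gaussian with mean at most $\sqrt{n+m}$. Its conditional mean on an event of probability $\delta$ is therefore at most $\sqrt{n+m}+\sqrt{2\log(1/\delta)}$.
\end{proof}

The set $E$ may describe a single coordinate, a maximum, a support or a rank. Basis pursuit shows that the factor cannot be of smaller order.

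\begin{prop}\label{prop:sharp}
Let $\mathcal U=\R^{2n}\times\{1\}$, $\mathcal V=\R^n$ and $\psi((\theta,1),v)=\norm\theta_1$. Let $E$ be the set on which $v\ne0$ and $\theta$ has exactly $n$ nonzero entries. Then $(\hat u,\hat v)\in E$ almost surely, whereas $\delta=O(n^{-1/2})$.
\end{prop}

\subsection{The identity in the smooth case}

Theorem~\ref{thm:main} is obtained as the limit of an exact formula. Assume that $\psi$ is $C^2$ on $\R^m\times\R^n$ and that, for some $\varepsilon>0$,
\begin{equation}\label{smooth}
\nabla^2_{uu}\psi\succeq\varepsilon I,\qquad-\nabla^2_{vv}\psi\succeq\varepsilon I .
\end{equation}
Put $T=(\nabla_u\psi,-\nabla_v\psi)$ and $S(Z)=\left(\begin{smallmatrix}0&Z^T\\-Z&0\end{smallmatrix}\right)$. For $x=(u,v)$ with $u,v\ne0$, define the polynomial
\begin{equation}\label{Q}
Q(s_1,s_2)=\det\Big(DT(x)+S(\vb g^T+h\ub^T)+\diag(s_1P_u,s_2P_v)\Big)=\sum_{k,l}c_{kl}\,s_1^ks_2^l .
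\end{equation}
On the set $D_{g,h}=\{x: g^Tu<0<h^Tv\}$, with $a,b$ given by (\ref{ab}), define
\begin{equation}\label{W}
W(x,g,h)=\sqrt{2\pi}\,(a+b)\,\frac{\sum_kc_{kk}(ab)^k}{Q\big(a\norm v/\norm u,\ b\norm u/\norm v\big)} .
\end{equation}

\begin{theorem}\label{thm:identity}
Under (\ref{smooth}), $\Psi_{\go,\ho}$ has at most one critical point $x^\circ$ in $D_{\go,\ho}$. Let $\Omega^\circ$ be the event that it has one. The variable $\nu$ can be chosen so that, for every measurable $\varphi\ge0$,
\begin{equation}\label{identity}
\E\big[\varphi(\hat u,\hat v,g,h)\one_\Omega\big]=\E\big[\varphi(x^\circ,\go,\ho)\,W(x^\circ,\go,\ho)\one_{\Omega^\circ}\big].
\end{equation}
All the $c_{kl}$ are nonnegative, so the fraction in (\ref{W}) lies in $[0,1]$.
\end{theorem}

The normalized terms of $Q$ define a probability distribution on pairs $(k,l)$, which can be read as primal and dual degrees of freedom. The fraction in (\ref{W}) is the probability that the two agree.

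\subsection{A dimension-free bound for penalized least squares}

Let the rows of $X$ be i.i.d.\ $N_p(0,\Sigma)$ with $\Sigma\succ0$, and let $y=X\beta^0+\epsilon$ with independent noise $\epsilon\sim N_n(0,\sigma^2I)$, $\sigma>0$. Let $J:\R^p\to\R$ be convex, and assume that $\frac12\norm{y-X\beta}^2+J(\beta)$ almost surely has a unique minimizer $\hat\beta$. This is a primary program with
\[
Z=(-X\Sigma^{-1/2}\mid\epsilon/\sigma),\qquad u=(\Sigma^{1/2}(\beta-\beta^0),\sigma),\qquad\psi=J(\beta)-\tfrac12\norm v^2 .
\]
Here $\hat v=y-X\hat\beta$ is the residual vector, and $r^2=\norm{\hat u}^2=\sigma^2+\norm{\hat\beta-\beta^0}_\Sigma^2$ is the test error.

\begin{theorem}\label{thm:ls}
For $\eta\in(0,1/2)$, let $\Omega_\eta$ be the event that $\eta\le\norm{\hat v}/(r\sqrt n)\le1-\eta$. The variable $\nu$ can be chosen so that, for universal constants $c,C>0$ and every Borel set $E$,
\[
\p\big(\Omega_\eta\cap\{(g,h)\in E\}\big)\le\frac C{\sqrt\eta}\,\p\big((\go,\ho)\in E\big)+C\sqrt n\,e^{-c\eta^2n}.
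\]
\end{theorem}

Suppose that $n\to\infty$ and $\p(\Omega_\eta)\to1$ for a fixed $\eta$. Then the law of $(g,h)$ is contiguous to the Gaussian law, whatever $p$, $\Sigma$, $\beta^0$ and $J$ are. If $g'$ denotes the first $p$ coordinates of $g$, equation (\ref{pair}) reads
\[
\hat\beta+\frac r{\norm h\norm{\hat v}}\,\Sigma^{-1}X^T\hat v=\beta^0-\frac r{\norm h}\,\Sigma^{-1/2}g' .
\]
The left side has the form of a debiased estimator. If also $p\to\infty$, then with probability tending to one its $j$th error is at most $(r/\norm h)\sqrt{2(\Sigma^{-1})_{jj}\log p}$ for all $j$ simultaneously. This is the Gaussian bound, with no loss in the constant.

\section{Sign recovery by Lasso-Zero}\label{sec:lass0}

Let $N=p+q$, $n\geq2$ and $\beta^0\ne0$. The dictionaries have i.i.d.\ $N(0,1)$ entries and are independent of the data. For some $K\ge1$ we assume that
\begin{enumerate}[A)]
\item the rows of $X$ are i.i.d.\ $N_p(0,\Sigma)$, with $\Sigma_{jj}=1$ for all $j$;
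\item $\sum_k\abs{(\Sigma^{-1})_{jk}}\le K$ for all $j$.
\end{enumerate}
Assumption B) implies $\lambda_{\min}(\Sigma)\ge1/K$, and is stronger than the eigenvalue bound used by \citet{DS}. It covers both of their examples, namely autoregressive and equicorrelated designs. It also covers block diagonal matrices built from any fixed invertible correlation matrix, so the irrepresentable condition may fail.

\subsection{The linear model}

\begin{theorem}\label{thm:lin}
Assume A) and B), and let $y=X\beta^0+\epsilon$ with independent noise $\epsilon\sim N_n(0,\sigma^2I)$, $\sigma>0$. There are constants $C_0,C_1$, depending only on $K$, such that if $N\ge2n$ and $n\ge C_0s^0\log(eN/n)$, the solution of (\ref{bp}) satisfies
\[
\p\Big(\norm{\hat\beta-\beta^0}_\infty\le C_1\sigma\sqrt{\log N/n}\Big)\ge1-N^{-2}.
\]
\end{theorem}

The condition $N\ge2n$ holds for the recommended size $q=n$ when $p\ge n$, and for $q=2n$ whatever $p$ is. When $N/n$ is bounded, $s^0$ may be proportional to $n$.

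\subsection{Binary responses}

Suppose now that, given $X$, the responses $y_i\in\{-1,1\}$ are independent with
\begin{equation}\label{glm}
\p(y_i=1\mid X)=F\big((X\beta^0)_i\big),
\end{equation}
where the unknown link $F:\R\to(0,1)$ is $C^1$ and $F'>0$. On separable data, the $\ell_1$-penalized logistic path converges in direction to the classifier of maximum $\ell_1$-margin as the penalty vanishes \citep{RZH}. This suggests the following definition.

\begin{defn}
\emph{Binary Lasso-Zero} solves, for each of $M$ independent dictionaries,
\begin{equation}\label{mm}
\min_{\beta,\gamma}\ \norm\beta_1+\norm\gamma_1\quad\text{s.t.}\quad y_i(X\beta+G\gamma)_i\ge1\ \text{ for all }i .
\end{equation}
It divides each nonzero $\hat\beta$ by $\norm{\hat\beta}_\infty$, takes the componentwise median, and thresholds it.
\end{defn}

With $q\ge n$, problem (\ref{mm}) is almost surely feasible, even if $X$ alone does not separate the classes.

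\begin{theorem}\label{thm:bin}
Assume A), B), (\ref{glm}) and $\norm{\beta^0}_\Sigma\le K$. There are constants $C_0,C_1$, depending only on $K$ and $F$, such that if $N\ge n\ge C_0\log^2N$ and $\bmin\ge C_0\sqrt{\log N/n}$, the solution of (\ref{mm}) satisfies
\[
\p\Big(\exists\kappa>0:\ \norm{\hat\beta/\kappa-\beta^0}_\infty\le C_1\sqrt{\log N/n}\Big)\ge1-N^{-2}.
\]
\end{theorem}

\begin{corollary}\label{cor:sign}
Under the assumptions of Theorem~\ref{thm:lin} or of Theorem~\ref{thm:bin}, let $\Delta$ be the error bound in that theorem and assume $\bmin>4\Delta$. There is a deterministic threshold such that, for every $M\ge1$, the corresponding version of Lasso-Zero recovers the signs of $\beta^0$ with probability at least $1-2N^{-2}$.
\end{corollary}

\begin{proof}
By Markov's inequality, more than half of the $M$ solutions satisfy the bound with probability at least $1-2N^{-2}$. In the linear model the median is then within $\Delta$ of $\beta^0$ in every coordinate, and we threshold at $\Delta$. In the binary model these solutions, once normalized, are within $2\Delta/\norm{\beta^0}_\infty$ of $\beta^0/\norm{\beta^0}_\infty$. So is the median, and we threshold at $2\Delta/\norm{\beta^0}_\infty$.
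\end{proof}

When $\log N=O(\log p)$, no method can improve the order of this condition on $\bmin$ uniformly over the model. This is Fano's inequality applied to the $p$ supports of size one, with $\Sigma=I$ and either Gaussian noise or the logistic link.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} reduces entrywise questions about a convex estimator to calculations with two Gaussian vectors, including for linear programs, which have no curvature. The proof relies on the Gaussian law of $Z$, and we make no claim for other designs. For Lasso-Zero we have determined the order of the required signal strength but not its constant. The threshold in Corollary~\ref{cor:sign} depends on the model, and we have not analyzed its selection from the data.

\appendix

\section{Proof of Theorem~\ref{thm:identity}}\label{app:identity}

\begin{lemma}\label{lem:det}
Let $H$ be a square matrix of size $m+n$ with $H+H^T\succ0$, and let $u,v\ne0$. Write $\det(H+\diag(s_1P_u,s_2P_v))=\sum c_{kl}s_1^ks_2^l$. Then $c_{kl}\ge0$, $c_{00}>0$, and
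\[
\E\det\big(H+S(P_vZP_u)\big)=\sum_kk!\,c_{kk}.
\]
\end{lemma}

\begin{proof}
Use orthonormal bases of $\R^m$ and $\R^n$ that begin with $\ub$ and $\vb$. Let $I,I'$ denote sets of indices of the first basis, and $J,J'$ sets of indices of the second, none containing the initial vector. The coefficient $c_{kl}$ is the sum, over $\abs I=k$ and $\abs J=l$, of the principal minors of $H$ with $I\cup J$ deleted. Each minor is positive, because its matrix has a positive definite symmetric part.

Expand the random determinant as a signed sum of minors of $S(P_vZP_u)$ times complementary minors of $H$. Principal minors carry the sign $+$. A minor that involves an initial vector is zero. The minor with rows $I\cup J$ and columns $I'\cup J'$ vanishes unless $\abs I=\abs{J'}$ and $\abs{I'}=\abs J$, and then it equals $\pm\det Z_{J',I}\det Z_{J,I'}$. If $I\ne I'$ or $J\ne J'$, changing the sign of one column or row of $Z$ shows that its mean is zero. Otherwise it equals $(\det Z_{J,I})^2$, whose mean is $k!$ with $k=\abs I=\abs J$.
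\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
For later use we allow $T$ to be any $C^1$ map on $\R^{m+n}$ with $DT+DT^T\succeq2\varepsilon I$ for some $\varepsilon>0$, and we call such a map \emph{regular}. The map $x\mapsto T(x)+S(Z)x$ is strongly monotone, hence a diffeomorphism of $\R^{m+n}$. Its zero is $\hat x=(\hat u,\hat v)$. The critical points of the auxiliary objective are the zeros of
\[
T_{g,h}(x)=T(x)+\big(\norm vg+(h^Tv)\ub,\ -\norm uh-(g^Tu)\vb\big)=T(x)+S(\vb g^T+h\ub^T)x .
\]
Differentiation gives
\[
DT_{g,h}(x)=DT(x)+S(\vb g^T+h\ub^T)+\diag\Big(\frac{a\norm v}{\norm u}P_u,\ \frac{b\norm u}{\norm v}P_v\Big).
\]
The determinant of this matrix is the denominator in (\ref{W}). Its symmetric part is positive definite on the convex open set $D_{g,h}$. So $T_{g,h}$ is a diffeomorphism from $D_{g,h}$ onto an open set, and it has at most one zero there. Lemma~\ref{lem:det} gives $c_{kl}\ge0$.

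\emph{Choice of $\nu$.} Every corrected pair at $x$ satisfies
\[
\vb g^T+h\ub^T=Z-P_vZP_u=:Z_0 .
\]
Hence the $c_{kl}$ depend only on $(x,Z_0)$, and not on $\nu$. Given $Z$, we evaluate them at $\hat x$ and draw $\nu$ from the density
\begin{equation}\label{nu}
e^{-\nu}\sum_kc_{kk}\nu^k\Big/\sum_kk!\,c_{kk},\qquad\nu>0 .
\end{equation}

\emph{Change of variables.} Both sides of (\ref{identity}) define measures on the open set $\mathcal O=\{(x,g,h):x\in D_{g,h}\}$. It is therefore enough to treat continuous $\varphi$ with compact support in $\mathcal O$. Let $\bar\varphi(x,Z)$ be the mean of $\varphi(x,g,h)$ when $(g,h)$ is the corrected pair at $x$ and $\nu$ follows (\ref{nu}). Put $\bar\varphi=0$ if $u=0$ or $v=0$. This function is bounded and continuous.

For $\omega\in\R^{m+n}$, let $L(\omega)$ and $R(\omega)$ be the left and right sides of (\ref{identity}) when $T$ is replaced by $T-\omega$. This replacement does not affect $\bar\varphi$ or $W$. Let $\chi$ be continuous with compact support. Substituting $\omega=T(x)+S(Z)x$ for fixed $Z$, and $\omega=T_{\go,\ho}(x)$ for fixed $(\go,\ho)$, we get
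\begin{align}
\int\chi L&=\int\E\Big[\chi\big(T(x)+S(Z)x\big)\,\bar\varphi(x,Z)\det\big(DT(x)+S(Z)\big)\Big]dx,\label{left}\\
\int\chi R&=\int\E\Big[\chi\big(T_{\go,\ho}(x)\big)\,\varphi(x,\go,\ho)\,\sqrt{2\pi}\,(a+b)\sum_kc_{kk}(ab)^k\,\one_{\{a,b>0\}}\Big]dx.\label{right}
\end{align}

\emph{The integrands agree.} Fix $x$ with $u,v\ne0$. The four variables
\[
\zeta=\vb^TZ\ub,\qquad P_uZ^T\vb,\qquad P_vZ\ub,\qquad P_vZP_u
\]
are independent and standard Gaussian in their respective spaces. The first three determine $Z_0$. Since $S(Z)x=S(Z_0)x$, the fourth enters (\ref{left}) only through the determinant. By Lemma~\ref{lem:det}, averaging over it gives $\sum_kk!\,c_{kk}$, which cancels the denominator of (\ref{nu}). We are left with the integral of $\chi\varphi\sum_kc_{kk}\nu^k$ against the Gaussian law of $(P_ug,P_vh)=(P_uZ^T\vb,P_vZ\ub)$ and the measure $(2\pi)^{-1/2}e^{-\zeta^2/2-\nu}\,d\zeta\,d\nu$.

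The map $(a,b)\mapsto(\zeta,\nu)=(a-b,ab)$ is a diffeomorphism from $(0,\infty)^2$ onto $\R\times(0,\infty)$, with Jacobian $a+b$. Moreover $\zeta^2/2+\nu=(a^2+b^2)/2$. Thus
\[
\frac{e^{-\zeta^2/2-\nu}}{\sqrt{2\pi}}\,d\zeta\,d\nu=\sqrt{2\pi}\,(a+b)\,\frac{e^{-(a^2+b^2)/2}}{2\pi}\,da\,db .
\]
Since $g=P_ug-b\ub$, $h=P_vh+a\vb$ and $T(x)+S(Z_0)x=T_{g,h}(x)$, we obtain the integrand of (\ref{right}). As $\chi$ is arbitrary, $L=R$ almost everywhere.

\emph{Removing $\omega$.} The zero of $T+S(Z)-\omega$ is continuous in $\omega$, so $L$ is continuous by dominated convergence. For fixed $(g,h)$, the function $(\varphi W)\circ T_{g,h}^{-1}$ is continuous and has compact support in the open set $T_{g,h}(D_{g,h})$. Its extension by zero is therefore continuous, and it is bounded by $\sup\varphi W<\infty$. So $R$ is continuous too, and $L(0)=R(0)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:ls}}

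\begin{lemma}\label{lem:approx}
Let $T$ be a maximal monotone operator on a Euclidean space. There are regular maps $T_k$ with the following property. If $S$ is a matrix with $S+S^T\succeq0$ and $T+S$ has a zero, then the zero of $T_k+S$ converges to the zero of $T+S$ of least norm.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/k$. The Yosida approximation $Y$ of $T$ with parameter $\varepsilon^2$ is monotone and Lipschitz, and satisfies $Y(x)\in T(x-\varepsilon^2Y(x))$. Mollifying it gives a smooth monotone map $\tilde Y$ with $\sup\norm{\tilde Y-Y}\le\varepsilon^2$. Set $T_k=\tilde Y+\varepsilon I$.

Let $x_k$ and $x_*$ be the two zeros in the statement, and let $y_k=Y(x_k)$. Then $y_k=e_k-\varepsilon x_k-Sx_k$ with $\norm{e_k}\le\varepsilon^2$. Since $-Sx_*\in T(x_*)$, monotonicity gives
\[
\langle y_k+Sx_*,x_k-x_*\rangle\ge\varepsilon^2\langle y_k+Sx_*,y_k\rangle\ge-\varepsilon^2\norm{Sx_*}^2/4 .
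\]
Substituting for $y_k$ on the left and using $S+S^T\succeq0$, we find
\[
\langle x_k,x_k-x_*\rangle\le\varepsilon\big(\norm{x_k-x_*}+\norm{Sx_*}^2/4\big).
\]
So $(x_k)$ and $(y_k)$ are bounded, and every limit point of $(x_k)$ has norm at most $\norm{x_*}$. The graph of $T$ is closed, so every limit point is a zero of $T+S$. It must equal $x_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The operator $T=\partial_u\psi\times\partial_v(-\psi)$, with subdifferentials taken relative to $\mathcal U$ and $\mathcal V$, is maximal monotone \citep{Rock}. The zeros of $T+S(Z)$ are the saddle points of $\Phi_Z$. Take $T_k$ from Lemma~\ref{lem:approx}, and let $x_k,\nu_k,g_k,h_k$ be the objects built from it in Appendix~\ref{app:identity}. Put $\nu_k=1$ where it is undefined. Since $W\le\sqrt{2\pi}(a+b)\le\sqrt{2\pi}(\norm g+\norm h)$, inequality (\ref{dom}) holds for each $T_k$.

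By (\ref{nu}), the law of $\nu_k$ is a mixture of a point mass and Gamma laws of shape at most $n$, so these laws are tight. Let $\tilde x$ equal $(\hat u,\hat v)$ on $\Omega$ and $0$ elsewhere. Along a subsequence, $(Z,\tilde x,\nu_k)$ converges in law. The law of $(Z,\tilde x)$ does not depend on $k$, so the limit can be realized as $(Z,\tilde x,\nu)$. Since $x_k\one_\Omega\to\tilde x$ pointwise, $(Z,x_k\one_\Omega,\nu_k)$ has the same limit.

For continuous $f\ge0$, the quantity $f(g,h)\one_{\{u\ne0,v\ne0\}}$ is a lower semicontinuous function of $(Z,x,\nu)$. The portmanteau theorem gives
\[
\E[f(g,h)\one_\Omega]\le\sqrt{2\pi}\,\E\big[(\norm\go+\norm\ho)f(\go,\ho)\big].
\]
This inequality between finite measures extends to Borel sets by regularity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
First let $T(u,v)=(T_1(u),v)$ with $T_1$ regular. At a zero of $T_{g,h}$ in $D_{g,h}$ we have $v=\norm u(h-b\vb)$. Hence $h=a\vb$ and $\norm v=(a-b)\norm u$. The matrix $\vb g^T+h\ub^T$ then has its range in $\R\vb$. The subspace $\{0\}\times v^\perp$ therefore splits off in (\ref{Q}), and
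\[
Q(s_1,s_2)=Q(s_1,0)(1+s_2)^{n-1}.
\]
At $s_2=b\norm u/\norm v$ we have $s_2/(1+s_2)=b/a=:\rho$. So the fraction in (\ref{W}) is a weighted average of point probabilities of the binomial law with parameters $n-1$ and $\rho$. These are at most $C/\sqrt{1+n\rho(1-\rho)}$. As $a+b\le2\norm h$, identity (\ref{identity}) yields, for all $f\geq0$,
\begin{equation}\label{lsbound}
\E\Big[f(g,h)\sqrt{1+n\rho(1-\rho)}\,\one_\Omega\Big]\le C\,\E\big[\norm\ho f(\go,\ho)\big].
\end{equation}

In general, regard the penalty as a convex function of $u$, infinite off the hyperplane $u_{p+1}=\sigma$. Apply Lemma~\ref{lem:approx} to its subdifferential, with $S=Z^TZ$. This gives regular maps of the above form whose solutions $(u_k,Zu_k)$ converge to $(\hat u,\hat v)$. On $\Omega$ we have $a>b$, and $\rho$ is continuous on $\{a>b\}$. The limiting argument in the proof of Theorem~\ref{thm:main} thus preserves (\ref{lsbound}).

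Finally, $1-\rho=\norm{\hat v}/(r\norm h)$. On $\Omega_\eta\cap\{\abs{\norm h/\sqrt n-1}\le\eta/2\}$ this gives $\rho(1-\rho)\ge\eta/4$, and (\ref{lsbound}) yields the first term of the bound. The other values of $\norm h$ contribute at most $C\sqrt ne^{-c\eta^2n}$, by (\ref{lsbound}) and Gaussian concentration.
\end{proof}

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

In this appendix and the next, $A=(X\mid G)$, $\theta=(\beta,\gamma)$, $\theta^0=(\beta^0,0)$ and $\St=\diag(\Sigma,I_q)$. The matrix $\St$ has unit diagonal and satisfies B). Constants $c,C$ depend only on $K$ and $F$. The constant $C_0$ is chosen last, and large. In both theorems this makes $n$ large and $(\log N)/n$ small.

By (\ref{dom}) and the Cauchy--Schwarz inequality, an event of probability $\delta$ for $(\go,\ho)$ has probability at most $\sqrt{4\pi(n+m)\delta}$ for $(g,h)$ on $\Omega$. We will have $m\le N+1$. We may therefore assume any property of $(g,h)$ whose Gaussian failure probability is $O(N^{-8})$.

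\begin{lemma}\label{lem:unique}
If $N\ge n$, each of (\ref{bp}) and (\ref{mm}) almost surely has a unique solution $\hat\theta$, and it has at most $n$ nonzero entries.
\end{lemma}

\begin{proof}
For (\ref{mm}), the matrix $B=\diag(y)A$ has a density, and the dual feasible set is the polytope $\{v\ge0:\norm{B^Tv}_\infty\le1\}$. Take an optimal vertex $v$ with support $I$, and let $J=\{j:\abs{(B^Tv)_j}=1\}$. Since $v$ is a vertex, $\abs J\ge\abs I$. Almost surely, every square submatrix of $B$ is invertible, and no sign vector lies in the range of $B_{I,J}^T$ when $\abs J>\abs I$. So $\abs J=\abs I$. By complementary slackness every solution is supported in $J$ and satisfies $B_{I,J}\theta_J=\one$, which determines it. For (\ref{bp}) the same argument applies to $\{v:\norm{A^Tv}_\infty\le1\}$, with $I=\{1,\dots,n\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Take $Z=(-A\St^{-1/2}\mid\epsilon/\sigma)$, $u=(\St^{1/2}(\theta-\theta^0),\sigma)$, $\mathcal V=\R^n$ and $\psi=\norm\theta_1$. Then $\Phi_Z$ is the Lagrangian of (\ref{bp}). We have $Z\hat u=0$ and $z:=A^T\hat v\in\partial\norm{\hat\theta}_1$. Since $y\ne0$ almost surely, $\Omega$ has probability one. By (\ref{pair}) and (\ref{ab}), $a=b=\norm h$. Write $g=(g',g_0)$ with $g_0\in\R$, and put
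\[
\xi=\St^{-1/2}g',\qquad t=\frac1{\norm{\hat v}},\qquad d=\frac{a(\hat\theta-\theta^0)}{\norm{\hat u}},\qquad d_0=\frac{a\sigma}{\norm{\hat u}} .
\]
The first $N$ coordinates of $g$ in (\ref{pair}), the definition of $\hat u$, and (\ref{ab}) give respectively
\begin{equation}\label{lin1}
d=-\xi-t\St^{-1}z,\qquad\norm d_{\St}^2+d_0^2=a^2,\qquad-g'^T\St^{1/2}d=a^2+g_0d_0 .
\end{equation}
Multiplying the first equation by $d^T\St$ and using the other two, we get
\begin{equation}\label{lin2}
t\,z^Td=d_0(d_0+g_0).
\end{equation}
We may assume that
\[
0.9\sqrt n\le a\le1.1\sqrt n,\quad\abs{g_0}\le0.1\sqrt n,\quad\norm{g'}\ge0.9\sqrt N,\quad\norm\xi_\infty\le C\sqrt{\log N}.
\]
Let $\lambda=\sqrt{2\log(256KN/n)}$.

\emph{Upper bound on $t$.} Let $V$ be the supremum of $-g'^T\St^{1/2}x$ over all $x$ with $\norm x_{\St}\le2\sqrt n$ and $\norm x_1\le n/(8\lambda)$. Splitting each coordinate of $\St^{1/2}g'$ at level $\lambda$ gives
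\[
V\le n/8+2\sqrt{Kn}\,\big\lVert(\abs{\St^{1/2}g'}-\lambda)_+\big\rVert .
\]
Under the Gaussian law, the last norm has second moment at most $Ne^{-\lambda^2/2}$, so $\E V\le n/4$. As $V$ is $2\sqrt n$-Lipschitz in $g'$, we may assume $V<n/2$. By (\ref{lin1}), $-g'^T\St^{1/2}d\ge n/2$ and $\norm d_{\St}\le2\sqrt n$. It follows that $\norm d_1>n/(8\lambda)$. Off $S^0$ we have $z_jd_j=\abs{d_j}$, so the sample size condition gives
\begin{equation}\label{lin3}
z^Td\ge\norm d_1-2\norm{d_{S^0}}_1\ge\frac n{8\lambda}-4\sqrt{Ks^0n}\ge\frac n{16\lambda}.
\end{equation}
The right side of (\ref{lin2}) is at most $2n$. Hence $t\le32\lambda$.

\emph{Lower bound on $t$.} We have $\norm{g'+t\St^{-1/2}z}=\norm d_{\St}\le1.1\sqrt n$ and $\norm{\St^{-1/2}z}\le\sqrt{KN}$. Since $N\ge2n$, this gives $t\ge0.1/\sqrt K$.

For large $N/n$, let $\lambda_0=\sqrt{\log(N/n)}$ and $\Xi=\norm{(\abs\xi-\lambda_0)_+}$. Under the Gaussian law each $\xi_j$ has variance at least one, so
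\[
\E\,\Xi^2\ge N\,\p\big(\abs{N(0,1)}\ge\lambda_0+1\big)\ge cn(N/n)^{1/4}.
\]
The variable $\Xi$ is $\sqrt K$-Lipschitz in $g'$. If $N/n$ exceeds a large constant, we may thus assume $\Xi>2\sqrt{Kn}\ge\norm d$. Since $\abs{d_j}\ge\abs{\xi_j}-Kt$ for all $j$, this forces $Kt>\lambda_0$. In all cases $t\ge c\lambda$.

\emph{Conclusion.} Now (\ref{lin2}) and (\ref{lin3}) give $d_0(d_0+g_0)\ge cn$. As $d_0+g_0\le1.2\sqrt n$, we get $d_0\ge c\sqrt n$. Therefore
\[
\norm{\hat\theta-\theta^0}_\infty=\frac{\sigma\norm d_\infty}{d_0}\le\frac{\sigma(\norm\xi_\infty+Kt)}{c\sqrt n}\le C\sigma\sqrt{\frac{\log N}n}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:bin}}

Let $R=\norm{\beta^0}_\Sigma$, $e=\St^{1/2}\theta^0/R$ and $w_i=y_i(X\beta^0)_i/R$. The labels depend on $A$ only through $A\theta^0$. Hence
\[
B\St^{-1/2}=we^T-Z,\qquad B=\diag(y)A,
\]
where the rows of $Z$ are i.i.d.\ standard Gaussian in $e^\perp$ and independent of $w$. Put $\epsilon_n=\sqrt{\log N/n}$.

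\begin{lemma}\label{lem:emp}
Let $h\sim N_n(0,I)$ be independent of $w$. For $\mu\in\R$ and $r\ge0$, put
\[
\Lambda=(\one-\mu w+rh)_+,\qquad\ell=1+\abs\mu+r,\qquad p_+=\p(\Lambda_1>0).
\]
Then $p_+\ge c$. With probability $1-O(N^{-8})$, for all $\mu$ and $r$,
\[
c\ell\sqrt n\le\norm\Lambda\le C\ell\sqrt n,\qquad\frac{h^T\Lambda}n\ge rp_+-C\ell\epsilon_n,\qquad\frac{w^T\Lambda}n+\mu p_+\ge\ell(cR-C\epsilon_n).
\]
\end{lemma}

\begin{proof}
The density of $w_1$ with respect to $N(0,1)$ is $f(s)=F(Rs)+1-F(-Rs)$. It is increasing and bounded by $2$. As $R\le K$, we have $f\ge c$ and $f'\ge cR$ on $[-1,1]$. On the set where $\mu w_1\le0$, $1/2\le\abs{w_1}\le1$ and $h_1\ge1/2$, we have $\Lambda_1\ge\ell/2$. This gives $p_+\ge c$ and $\E\Lambda_1^2\geq c\ell^2$, and clearly $\E\Lambda_1^2\le C\ell^2$. Gaussian integration by parts gives
\[
\E[h_1\Lambda_1]=rp_+,\qquad\E[w_1\Lambda_1]+\mu p_+=\E\Big[\frac{f'(w_1)}{f(w_1)}\Lambda_1\Big]\ge cR\ell .
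\]
The variables $\Lambda_i^2/\ell^2$, $h_i\Lambda_i/\ell$ and $w_i\Lambda_i/\ell$ are functions of the bounded three-dimensional parameter $(1,\mu,r)/\ell$. Their absolute values and their Lipschitz constants are at most $C(1+w_i^2+h_i^2)$, which is subexponential. Bernstein's inequality on a net of mesh $1/n$ shows that their averages are uniformly within $C\epsilon_n$ of their means, with the stated probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bin}]
Write $\St^{1/2}\theta=\mu e+u$ with $u\in e^\perp$. The Lagrangian of (\ref{mm}) is $v^TZu+\norm\theta_1+v^T(\one-\mu w)$, with $v\ge0$. We condition on $w$ and eliminate $\mu$ by setting
\[
\psi(u,v)=\min_\mu\big\{\norm{\St^{-1/2}(\mu e+u)}_1+v^T(\one-\mu w)\big\}
\]
on $\mathcal U=e^\perp$ and $\mathcal V=\{v\ge0:\abs{w^Tv}\le\norm{\St^{-1/2}e}_1\}$. For other $v\geq0$ the infimum is $-\infty$. The function $\psi$ is convex-concave. It is continuous, because the minimum is attained at one of finitely many kinks, each linear in $u$. By linear programming duality in $\mu$, the saddle points of $\Phi_Z$ are the pairs formed by the $u$-component of $\hat\theta$ and a dual solution.

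We have $\hat v\ne0$ because $\hat\theta\ne0$. Also $\hat u\ne0$ unless all the $w_i$ have the same sign, which has probability at most $2e^{-cn}$. Apply Theorem~\ref{thm:main} given $w$, and average over $w$ with Jensen's inequality. As in Appendix~\ref{app:lin}, we may assume the conclusions of Lemma~\ref{lem:emp}, and that $\xi=\St^{-1/2}g$ satisfies $\norm\xi_\infty\le C\sqrt{\log N}$. Note that $g\in e^\perp$, so $\xi^T\theta^0=0$.

Let $\mu$ take its value at $\hat\theta$, and let $\vb$ be the direction of $\hat v$. Put $r=\norm{\hat u}$, $t=1/\norm{\hat v}$ and $z=B^T\hat v\in\partial\norm{\hat\theta}_1$. By (\ref{pair}),
\[
\one-B\hat\theta=\one-\mu w+rh-rb\vb .
\]
This vector is nonpositive and vanishes on the support of $\hat v$. Therefore $rb\vb=\Lambda$, and $\vb=\Lambda/\norm\Lambda$. The other equation in (\ref{pair}) gives $t\St^{-1/2}z=(w^T\vb)e-g-a\hat u/r$, that is,
\begin{equation}\label{bin1}
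\frac ar\,\hat\theta=\frac\Gamma R\,\theta^0-\xi-t\St^{-1}z,\qquad\Gamma=\frac{a\mu}r+w^T\vb .
\end{equation}

\emph{Bounds on $t$ and $r$.} By (\ref{ab}),
\begin{equation}\label{bin2}
c\ell\sqrt n\le\norm\Lambda=rb=-g^T\hat u=-\xi^T(\hat\theta-\mu\theta^0/R)=-\xi^T\hat\theta .
\end{equation}
Duality gives $\norm{\hat\theta}_1=\norm{\hat v}_1\le\sqrt n/t$. So (\ref{bin2}) implies $t\le C\sqrt{\log N}$.

Next, $s^0\le KR^2/(\bmin)^2\le n$. By Lemma~\ref{lem:unique}, the vector $\hat\theta-\mu\theta^0/R=\St^{-1/2}\hat u$ has at most $2n$ nonzero entries. Its $\ell_1$ norm is thus at most $r\sqrt{2Kn}$, and (\ref{bin2}) implies $r\ge c\ell/\sqrt{\log N}$. Since $n\ge C_0\log^2N$, Lemma~\ref{lem:emp} now gives
\begin{equation}\label{bin3}
\frac ar=\frac{h^T\Lambda}{r\norm\Lambda}\ge\frac{np_+}{2\norm\Lambda}>0 .
\end{equation}

\emph{Lower bound on $\Gamma$.} We have $R\ge\bmin/\sqrt K\ge C_0\epsilon_n/\sqrt K$. By Lemma~\ref{lem:emp}, there is thus a constant $c_1>0$, independent of $C_0$, such that
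\[
w^T\vb+\frac{n\mu p_+}{\norm\Lambda}\ge c_1R\sqrt n .
\]
On the other hand $w=B\theta^0/R$ and $\norm{\theta^0}_1\le\norm{\theta^0}^2/\bmin\le KR^2/\bmin$. Hence
\[
\abs{w^T\vb}=\frac{t\abs{z^T\theta^0}}R\le\frac{tKR}\bmin\le\frac C{C_0}R\sqrt n\le\frac{c_1}4R\sqrt n .
\]
It follows that $n\mu p_+/\norm\Lambda\ge\frac34c_1R\sqrt n$. In particular $\mu>0$, and (\ref{bin3}) gives $\Gamma\ge(\frac38-\frac14)c_1R\sqrt n$.

\emph{Conclusion.} With $\kappa=r\Gamma/(aR)$, equation (\ref{bin1}) yields
\[
\norm{\hat\theta/\kappa-\theta^0}_\infty\le\frac R\Gamma\big(\norm\xi_\infty+Kt\big)\le C\epsilon_n.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

The primary program is basis pursuit with a pure noise response. Almost surely this response is not in the span of any $n-1$ columns, so the first claim follows from Lemma~\ref{lem:unique}.

Write $\go=(g',g_0)$, and suppose that $\Psi_{\go,\ho}$ has a saddle point $((\theta,1),v)$ in $E$. Put $u=(\theta,1)$. Optimality in $v$ gives $\ho=\norm\ho\vb$ and $u^T\go=-\norm u\norm\ho$. Let $t=1/\norm v$, $d_0=\norm\ho/\norm u$ and $d=d_0\theta$. Optimality in $\theta$ says that $-d$ is obtained by soft thresholding $g'$ at level $t$. As in (\ref{lin1}) and (\ref{lin2}),
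\[
\norm\ho^2=\norm d^2+d_0^2,\qquad d_0(d_0+g_0)=t\norm d_1,\qquad d_0>0 .
\]
Thus $\norm\ho^2=f(t)$ for a function $f$ determined by $\go$. Moreover $t$ lies in the interval $I$ between the $(n+1)$th and the $n$th largest of the $\abs{g'_j}$.

Outside an event of probability $O(e^{-cn})$, we have $I\subset[1/2,1]$, $\abs{g_0}\le\sqrt n$, and $cn\le\norm d_1\le Cn$ for $t\in I$. Then $d_0\le C\sqrt n$ and $2d_0+g_0=(g_0^2+4t\norm d_1)^{1/2}\ge c\sqrt n$, so differentiation gives $\abs{f'}\le Cn$ on $I$. The density of $\abs{g'_j}$ is bounded below on $[1/2,1]$, and uniform spacings have mean $1/(2n+1)$. Hence the length of $f(I)$, restricted to this event, has mean $O(1)$. The variable $\norm\ho^2$ is independent of $\go$ and has density $O(n^{-1/2})$. So it falls in $f(I)$ with probability $O(n^{-1/2})$. \qed

\end{document}
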